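# Steering Markovian Agents for Free: Beyond Equilibrium and without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator who pays learning agents is usually thought to face a choice: aim at an equilibrium, or keep paying. We show that natural policy gradient and policy mirror descent agents in Markov games escape this choice. Call a change of one action *free* if it is profitable or occurs at an unreached state. Once the agents settle at a strict equilibrium, they can be steered to every pure policy reachable by free changes, at a total cost that tends to zero as the horizon grows. One open-loop schedule works for all step sizes and all continuous regularizers. For natural policy gradient in generic turn-based games we prove the converse, even for a mediator who knows the model. This characterizes exactly what a vanishing budget can achieve. Non-equilibrium play can also be sustained forever. In a long finitely repeated prisoner's dilemma, an arbitrarily small total budget yields cooperation at every stage, including the last, in a $1-\Theta(1/U)$ fraction of all rounds, where $U$ caps each payment. With no-regret learners the same goal has linear cost.

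## 1 Introduction

Subsidies are a natural way to move a population of learners away from a bad outcome. Huang et al. (2025) formulate this task for *Markovian agents*, with natural policy gradient (NPG) and policy mirror descent (PMD) as their main examples. A mediator interacts with the agents once, does not know their learning rule, and wants both a small **steering gap** and a small **steering cost**. They give conditions under which the gap can be made small, and they handle model uncertainty with history-dependent strategies. For the cost they prove Pareto optimality, which leaves its size open.

Other models suggest that the cost cannot be small. Only Nash equilibria can be implemented with zero realized payments (Monderer and Tennenholtz, 2004). For no-regret learners, a bounded total budget may not even suffice to select an equilibrium (Zhang et al., 2023).

The "Trust" game shows why Markovian agents are different. An investor either stays `Out`, with payoffs $(1,1)$, or goes `In`. After `In`, a trustee chooses `Keep`, with payoffs $(0,3)$, or `Share`, with payoffs $(2,2)$. Unsteered agents converge to (`Out`, `Keep`). The mediator now offers the trustee a bonus for `Share`. The bonus is almost never paid, because the investor stays out. But NPG does not weight an update by the probability of reaching the state, so the trustee builds up a large preference for `Share`. The investor begins to favor `In`, and the mediator withdraws the bonus just before she switches. The trustee then keeps sharing, unpaid, until his stored preference runs out. This leads to the question of this paper:

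> *Which outcomes can Markovian agents be steered to at vanishing total cost, and what must the mediator know about them?*

Our contributions are as follows.

- **Conceptual Contributions.** In Sec. 3 we introduce *free moves* between pure policies. They depend only on the game, and not on the learning rule.
- **Algorithmic Contributions.** In Sec. 4 we turn any path of free moves, in any Markov game, into an open-loop schedule with vanishing gap and cost. For NPG both are exponentially small in the horizon. The schedule never observes the agents. In a repeated social dilemma, it reaches every play path that benefits even one agent by more than a constant.
- **Theoretical Contributions.** In Sec. 5 we prove that nothing else is free in generic turn-based games. So knowledge of the model does not enlarge the set of free pure targets. In Sec. 6 we sustain non-equilibrium play forever on an arbitrarily small total budget, with a matching lower bound on the fraction of exceptional rounds.

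### 1.1 Closely Related Works

**Steering Learning Dynamics.** Zhang et al. (2023) steer no-regret learners to equilibria with sublinear total payments. Yorulmaz and Başar (2026) do so for correlated equilibria of unknown games. Canyakmaz et al. (2024) combine system identification with predictive control. Zhang, Du and Dong (2026) study the controllability of regularized learners whose rule is known, without a cost objective. Our targets need not be equilibria, and our *total* cost vanishes. This does not contradict the no-regret lower bounds. Minimizing regret at each state need not minimize regret in a Markov game (cf. Erez et al., 2023), and Cor. 6.3 shows how large the resulting difference is.

**Exploiting Stored Scores.** The idea of building up a learner's cumulative scores and spending them later is due to Braverman et al. (2018). Deng et al. (2019) and Guruganesh et al. (2024) develop it using piecewise linear score trajectories, which we also use. Def. 3.1 is a statewise version of their mean-based condition. In our setting the scores are built up at unreached states, where doing so costs nothing.

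**Drift and Preference Graphs.** Evolutionary game theory has long recognized that drift at unreached nodes can upset backward induction (Nöldeke and Samuelson, 1993; Binmore and Samuelson, 1999). Our free moves combine such drift with the better replies that define sink equilibria (Goemans et al., 2005). In normal-form games, a set closed under better replies need not be stable under learning (Biggar and Papadimitriou, 2025; Abbadi et al., 2026). Thm. 5.1 shows that in turn-based games the set generated by free moves is stable, even against a mediator.

## 2 Preliminary

**Finite Horizon Markov Game.** There are $N$ agents and finitely many states, divided into layers $1,\dots,H$, with a fixed initial state. Action sets are finite and may depend on the state. Transitions may be stochastic, and rewards $r$ lie in $[0,1]$. Every state is reachable under some policy.

A *decision* is a pair $i=(n,s)$ such that agent $n$ has at least two actions at $s$. We write $s_i=s$, and $\mathcal I$ for the set of decisions. A policy $\pi$ assigns a distribution $\pi_i$ to each decision. A pure policy $\sigma$ is called a *profile*. We write $p^\pi(s)$ for the probability of reaching $s$, and $J^n_v(\pi)$ for agent $n$'s return under a reward function $v$. The value $Q_i^\pi(a\mid v)$ is the return of the owner of $i$ from $s_i$ when it plays $a$ and all other decisions follow $\pi$. We omit $v$ when $v=r$. Fix $g\in(0,1]$ no larger than any positive difference $Q_i^\sigma(b)-Q_i^\sigma(a)$ with $\sigma$ pure.

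The distance to a profile is $m(\pi,\sigma)=\sum_i(1-\pi_i(\sigma_i))$. Playing $\pi$ is equivalent to drawing a profile from $\bigotimes_i\pi_i$. Hence, if $v$ has values in $[0,M/H]$,

$$|Q_i^\pi(a\mid v)-Q_i^\sigma(a\mid v)|\le M\sum_{j\ne i}(1-\pi_j(\sigma_j)),\qquad |p^\pi(s_i)-p^\sigma(s_i)|\le\sum_{j\ne i}(1-\pi_j(\sigma_j)).\tag{1}$$

**Equilibria.** A profile $\sigma^0$ is a *strict equilibrium* if $\sigma^0_i$ is the unique maximizer of $Q_i^{\sigma^0}$ at every decision. It is *backward dominant* if this remains true whatever the other agents do at $s_i$ itself, with later layers following $\sigma^0$.

## 3 The Problem Formulation of Free Steering

We use the model of Huang et al. (2025). In round $t=0,1,\dots$ the agents hold a policy $\pi_t$. The mediator, who knows the game, adds a steering reward $u_t$ with values in $[0,U]$. The steering cost is
$$C_T=\sum_{t<T}\sum_n J^n_{u_t}(\pi_t).$$
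Their objective is to maximize $\mathbb E[\beta\,\eta^{\rm goal}(\pi_T)-C_T]$, averaged over a class $\mathcal F$ of learning models. A *schedule* is a sequence $(u_t)$ fixed in advance.

Define the *score* and the *deficit* of an action by
$$y_{t,i}(a)=\sum_{t'<t}Q_i^{\pi_{t'}}(a\mid r+u_{t'}),\qquad D_{t,i}(a)=\max_b y_{t,i}(b)-y_{t,i}(a).$$

**Definition 3.1 (Score-Driven Agents).** The agents are *score-driven* if, under all payments, $\pi_{t,i}(a)\le\omega(D_{t,i}(a))$ for a nonincreasing function $\omega$ with $z\,\omega(z)\to0$ as $z\to\infty$. They are *steep* if also $\pi_{t,i}(a)\ge\rho(D_{t,i}(a))$ for a nonincreasing function $\rho>0$.

**Example 3.2.** NPG with a fully mixed initial policy plays $\pi_{t,i}(a)\propto\pi_{0,i}(a)e^{\alpha_i y_{t,i}(a)}$. It is steep and score-driven, with $\omega$ exponentially decreasing.

PMD, in the dual form used by Huang et al., plays a maximizer of $\alpha_i\langle y_{t,i},x\rangle-\phi_i(x)$ over the simplex. Here the initial dual variable is absorbed into $\phi_i$. PMD is score-driven whenever $\phi_i$ is continuous on the simplex. Indeed, moving the mass $p$ of an action with deficit $D$ to a top-scoring action cannot increase the objective. So $\alpha_iDp$ is at most the modulus of continuity of $\phi_i$ at $p$. This gives $p=O(1/D)$, and then $Dp\to0$.

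**Definition 3.3 (Free Move).** We write $\sigma\to\sigma'$ if the two profiles differ in exactly one decision $i$, and the change is either

- an *improvement*: $Q_i^\sigma(\sigma'_i)>Q_i^\sigma(\sigma_i)$, or
- a *drift*: $p^\sigma(s_i)=0$.

The set of profiles reachable from $\sigma^0$ by free moves is $\mathcal R(\sigma^0)$.

Drift is reversible. If $\sigma'$ agrees with $\sigma$ on all states that $\sigma$ reaches, then each can be reached from the other by drift.

## 4 Existence of Steering Strategies with Vanishing Cost

### 4.1 General Markov Games

Our guarantee is stated for an arbitrary sequence of policies. It depends on the sequence through the probability placed on actions that are far behind,
$$x_t(z)=\sum_{i,a}\pi_{t,i}(a)\,\mathbb I[D_{t,i}(a)\ge z].$$

**Theorem 4.1 (Free Steering).** *Let $\sigma^0$ be a strict equilibrium, $\sigma\in\mathcal R(\sigma^0)$ and $U\ge6H$. There are constants $\lambda,\kappa,K>0$ and, for every large $T$, a schedule with the following properties. It pays nothing before round $\lambda T$. Every policy sequence with*
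$$\sum_{t<\lambda T}m(\pi_t,\sigma^0)\le\kappa T\tag{2}$$
*satisfies*
$$C_T+m(\pi_T,\sigma)\le K\sum_{t\le T}x_t(\kappa T).\tag{3}$$
*If $\sigma^0$ is backward dominant, then (3) holds without condition (2).*

Condition (2) holds for large $T$ whenever unsteered play converges to $\sigma^0$. For score-driven agents, the right side of (3) is $O(T\omega(\kappa T))$, which tends to zero.

For NPG it is $e^{-\Omega(T)}$. This remains true in expectation when NPG uses bounded, conditionally unbiased estimates of the $Q$-values. By Azuma's inequality, the accumulated estimation error exceeds $\kappa T/4$ only with exponentially small probability.

**Corollary 4.2 (No Identification Is Needed).** *Let $\sigma^0$ be backward dominant and $U\ge6H$. Let $\mathcal F$ be any class of score-driven models with a common $\omega$, for example any finite class. If some $\sigma\in\mathcal R(\sigma^0)$ maximizes a continuous goal $\eta^{\rm goal}$, then one schedule has objective value tending to $\beta\max\eta^{\rm goal}$, for every $\beta>0$ and uniformly over $\mathcal F$.*

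This is immediate from (3), and no strategy can exceed that value.

The schedule pays only for actions that are not played and at states that are not reached. Such payments cannot stop an unplayed but better action from catching up, so every stored lead is temporary. The main difficulty is to make the leads expire in the right order. We keep them all on a common, falling floor, and let one action at a time overtake. The proof is in Appx. A.

### 4.2 Repeated Social Dilemmas as an Example

A *social dilemma* is a stage game with two special joint actions. In $\mathsf d$, every agent plays a strictly dominant action. In $\mathsf c$, everyone is better off: $\mu:=\min_n(r^n(\mathsf c)-r^n(\mathsf d))>0$. Each agent has at least two actions. We repeat this game $H$ times, with histories as states. The profile $\sigma^{\mathsf d}$ that always plays $\mathsf d$ is backward dominant.

**Corollary 4.3.** *Let $H\ge H_0:=N(\lfloor1/\mu\rfloor+1)+1$. Every play path that gives some agent $n$ more than $Hr^n(\mathsf d)+H_0$ is the path of a profile in $\mathcal R(\sigma^{\mathsf d})$.*

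For large $H$ this includes cooperation at every stage. In the prisoner's dilemma it also includes the path on which one agent is exploited at every stage, although that agent could guarantee itself more.

## 5 The Limits of Free Steering: Turn-Based Games

A game is *turn-based* if each state has at most one decision. It is *generic* if $Q_i^\sigma(a)\ne Q_i^\sigma(b)$ for all profiles $\sigma$, decisions $i$ and actions $a\ne b$. Such a game has a unique backward induction profile $\sigma^{\rm BI}$, which is backward dominant. Let $\mathcal R=\mathcal R(\sigma^{\rm BI})$, and let $P(\pi)$ be the probability that a profile drawn from $\pi$ lies outside $\mathcal R$.

**Theorem 5.1 (Nothing Else Is Free).** *Fix a generic turn-based game, steep score-driven agents and $U<\infty$. For every $\epsilon>0$ there are $B>0$ and $T_0$ such that, for all $T\ge T_0$ and all payment sequences,*
$$C_T\le B\quad\Longrightarrow\quad P(\pi_T)\le\epsilon.$$

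The statement holds along every trajectory. By Markov's inequality, it therefore covers randomized, history-dependent mediators who know the model and have small expected cost. Together with Thm. 4.1 it gives an exact characterization.

**Corollary 5.2.** *In the setting of Thm. 5.1, let $U\ge6H$.*

1. *A profile $\sigma$ can be reached with gap and cost tending to zero as $T\to\infty$ if and only if $\sigma\in\mathcal R$.*
2. *Suppose $\eta^{\rm goal}(\pi)=\mathbb E_{\sigma\sim\pi}\,\eta^{\rm goal}(\sigma)$, as holds for total utility. Let $V_T(B)$ be the supremum of $\mathbb E\,\eta^{\rm goal}(\pi_T)$ over strategies with $\mathbb E\,C_T\le B$. Then*
$$\lim_{B\downarrow0}\liminf_{T\to\infty}V_T(B)=\lim_{B\downarrow0}\limsup_{T\to\infty}V_T(B)=\max_{\sigma\in\mathcal R}\eta^{\rm goal}(\sigma).$$

*In both cases, a schedule that does not depend on the model attains the limit.*

The proof of Thm. 5.1 runs time backwards. A cheap escape from $\mathcal R$ would produce, in the limit, an unpaid trajectory with an infinite past. Far in the past, every agent on this trajectory plays its *worst* action among those in use. From that profile, every other profile in use is reachable by improvements, so no escape has taken place. The details are in Appx. B.

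For game trees, $\mathcal R$ has a simple description. Say that a leaf $\xi'$ *beats* a leaf $\xi$ if the agent who moves at their last common node prefers $\xi'$. This defines a tournament. Its *top cycle* is the smallest nonempty set of leaves whose members beat all other leaves.

**Corollary 5.3.** *In a perfect-information tree without chance, in which each agent has distinct payoffs at distinct leaves, the outcomes of profiles in $\mathcal R$ form exactly the top cycle.*

In the Trust game, all three outcomes are free. In general, the backward induction outcome withstands vanishing budgets exactly when each agent on its path prefers it to the *best* leaf that can follow a deviation. This is a weak form of obvious dominance (Li, 2017).

## 6 Sustaining Non-Equilibrium Play Forever

Thm. 4.1 concerns the terminal policy. To stay at a target, the mediator must also replenish the scores that the target uses up.

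**Definition 6.1 (Renewable Profile).** A decision $i$ is *fragile* for $\sigma$ if $\sigma_i$ is not the unique maximizer of $Q_i^\sigma$. A decision $(n,s)$ is *shielded* at $\sigma'$ if no policy of agent $n$ reaches $s$ when the other agents follow $\sigma'$. The profile $\sigma$ is *renewable* if some closed walk of free moves through $\sigma$ never changes a fragile decision, and shields each fragile decision at some profile along the way.

**Theorem 6.2.** *Let $\sigma^0$ be backward dominant, and let $\sigma\in\mathcal R(\sigma^0)$ be renewable. There is a constant $K$ with the following property. For all $\delta\in(0,1)$ and $U\ge K/\delta$, there are infinite schedules, indexed by a scale $L$, such that for all score-driven agents with $\int^\infty\omega<\infty$:*

1. *the total cost $C_\infty$ tends to zero as $L\to\infty$;*
2. *for all large $L$, $\ \limsup_{T\to\infty}\frac1T\sum_{t<T}m(\pi_t,\sigma)\le\delta$.*

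In a repeated social dilemma, *grim trigger* plays $\mathsf c$ if all previous joint actions were $\mathsf c$, and plays $\mathsf d$ otherwise. It is not an equilibrium, since defecting in the last stage is profitable.

**Corollary 6.3.** *Consider a social dilemma repeated $H>H_0/\mu$ times. Let $\sigma$ be grim trigger and $U\ge1$.*

1. *The profile $\sigma$ lies in $\mathcal R(\sigma^{\mathsf d})$ and is renewable. Hence, for large $U$, Thm. 6.2 applies with $\delta=O(1/U)$.*
2. *This order is optimal. For score-driven agents and any payments with $C_T=o(T)$, full cooperation has probability below $1/2$ in at least $(g/U-o(1))T$ of the first $T$ rounds.*
3. *If the agents instead have sublinear regret against fixed policies, then conclusion 2 of Thm. 6.2 forces $C_T\ge(g-2H\delta-o(1))T$.*

Thus the same behavior has arbitrarily small total cost for NPG agents and linear cost for no-regret agents. The proofs are in Appx. C.

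## 7 Conclusion

For the main examples of Markovian agents, the targets of a vanishing budget are described by free moves and extend well beyond equilibria. Reaching them requires no knowledge of the learning rule.

The results have three limitations. First, they need agents who accumulate $Q$-values at all states, as NPG and PMD do in the model of Huang et al. They do not cover agents who learn only at visited states, or projected gradient ascent without stored scores. Second, the horizon required by our proof grows exponentially with the number of free moves. Third, the converse is proved only for turn-based games. An exact characterization for simultaneous moves remains open.

## A Missing Proofs in Section 4

Constants denoted by $K$ or $O(1)$ may change from line to line. They never depend on the scale $L$, the horizon $T$ or the policy sequence.

### A.1 Plans and Tracking

A *plan* consists of right-continuous, piecewise constant functions $\sigma(\tau)$ and $u(\tau)$ of a continuous time $\tau$, together with nominal scores satisfying
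$$\tfrac{d}{d\tau}\bar y_i(a)=Q_i^{\sigma(\tau)}(a\mid r+u(\tau)).$$
Each payment is attached to one action at one decision and goes to the owner of that decision.

The action $\sigma_i(\tau)$ is *selected*, and the other actions are *idle*. The *lead* over an idle action $a$ is $\bar y_i(\sigma_i(\tau))-\bar y_i(a)$. We repeatedly use the following fact.

> **(P)** Under the selected profile, paying for an idle action raises its $Q$-value by the amount paid and changes no other $Q$-value.

Running a plan *at scale $L$* means using $u_t=u(t/L)$. The *discrepancy* in round $t$ is
$$e_t=\max_i\operatorname{osc}\big(y_{t,i}-L\bar y_i(t/L)\big),$$
where $\operatorname{osc}$ is the largest coordinate minus the smallest. If the lead over an idle action is $\ell$, its actual deficit is at least $L\ell-e_t$.

Our plans are built from two kinds of pieces, each of finite duration.

- In a **hold**, the selected profile is constant and all leads are bounded below by a positive constant. Payments go only to idle actions, or to actions at states that the selected profile does not reach. We call all idle actions *protected*.
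- In a **switch**, the selected profile changes once, from $a$ to $b$ at one decision $i$. The difference $\bar y_i(b)-\bar y_i(a)$ grows at a constant rate of at least $g$, and is zero at the moment of the change. All idle actions other than this pair are *protected*, and the leads over them are bounded below by a positive constant. Payments are at most $6H$. They go only to protected actions and, if $s_i$ is unreached, to $b$.

**Lemma A.1 (Tracking).** *Let $K_0=1+28H^2/g$. For each piece there are $\kappa_0,K>0$ with the following property. Run the piece at scale $L$. Let $e$ be the discrepancy in its first round, let $z>0$, and let $X$ be the sum of $x_t(z)$ over its rounds. If $e+z+X+1\le\kappa_0L$, then:*

1. *the discrepancy is at most $K_0e+K(z+X+1)$, up to and including the first round after the piece;*
2. *the cost of the piece is at most $KX$;*
3. *in a hold, $m(\pi_t,\sigma(t/L))\le x_t(z)$ in every round.*

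*Proof.* Write $x_t=x_t(z)$ and $m_t=m(\pi_t,\sigma(t/L))$. Let $M=H(1+U)$ in a hold and $M=7H^2$ in a switch, so that $M$ bounds all $Q$-values. By (1), the discrepancy grows by at most $2Mm_t$ in round $t$. The finitely many rounds containing a breakpoint add a further $O(1)$ in total.

Let $\ell_*>0$ bound the leads over protected actions from below. We argue by induction on the round, under the hypothesis that $e_t\le L\ell_*-z$ has held so far. Then protected actions have deficit at least $z$, so their total probability is at most $x_t$.

In a hold, this gives $m_t\le x_t$. The discrepancy is therefore at most $e+2MX+O(1)$.

In a switch, it gives $\sum_{j\ne i}(1-\pi_{t,j}(\sigma_j))\le x_t$. The bound (1) on $Q_i$ does not involve $\pi_{t,i}$. So the discrepancy at decision $i$ alone is at most $E=e+2MX+O(1)$. Let $\tau^*$ be the time of the change. The idle member of the pair then has deficit at least $g|t-L\tau^*|-E$. This is at least $z$ in all but $2(E+z)/g+1$ rounds. Hence $m_t\le x_t$ outside these rounds, and $m_t\le x_t+1$ in them. The discrepancy is at most
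$$e+14H^2\big(X+2(E+z)/g+1\big)+O(1)\le K_0e+K(z+X+1).$$

In both cases the bound is below $L\ell_*-z$ when $\kappa_0$ is small, which closes the induction.

Finally, every paid action is either protected or located at an unreached state. By (1), such a state has probability at most $x_t$ under $\pi_t$. So round $t$ costs at most $U(1+|\mathcal I|)x_t$. ∎

### A.2 Implementing One Free Move

For use in Appx. C, we allow some decisions to be *parked*. In the next lemma these receive no payments.

**Lemma A.2.** *Suppose $\sigma$ is selected, all leads at unparked decisions equal $\nu>0$, and all leads at parked decisions are at least $\nu$. Let $\sigma\to\sigma'$ be a free move at an unparked decision. Then a hold followed by a switch produces the same situation for $\sigma'$, with some $\nu'\ge g\nu/(20H)$ in place of $\nu$. This takes time $(\nu-\nu')/(3H)$ and uses payments of at most $6H$. Leads at parked decisions change at speed at most $3H$.*

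*Proof.* Let the move replace $a$ by $b$ at decision $i$. Set $w=0$ if it is an improvement. Otherwise $s_i$ is unreached, and we set $w=1+Q_i^\sigma(a)-Q_i^\sigma(b)\in[1,H+1]$.

During the hold, let $\tilde r=r$. During the switch, let $\tilde r$ be $r$ plus a payment $w$ for $b$. All $Q$-values under $\tilde r$ lie in $[0,3H]$. By (P), this already gives the claim about parked decisions.

Consider an idle action $a'$ at an unparked decision $j$, other than the pair $a,b$ at $i$. Throughout both pieces, pay it
$$3H+Q_j^{\sigma(\tau)}(\sigma_j(\tau)\mid\tilde r)-Q_j^{\sigma(\tau)}(a'\mid\tilde r)\in[0,6H].\tag{4}$$
By (P), the lead over $a'$ equals the *floor* $\nu-3H\tau$. Leads at parked decisions stay at or above the floor.

*The hold.* Pay $b$ the amount $5H+Q_i^\sigma(a)-Q_i^\sigma(b)\in[4H,6H]$. The lead over $b$ falls at speed $5H$. Stop when it equals $g\nu/(15H)$. This takes time at most $\nu/(5H)$.

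*The switch.* Pay $w$ for $b$ and nothing for $a$. The value $Q_i$ does not depend on the action selected at $i$, and in later layers only idle actions are paid. So $\bar y_i(b)-\bar y_i(a)$ grows at a constant rate $\gamma\in[g,H]$. It reaches zero within time $\nu/(15H)$, and at that moment we select $b$. The floor is then at least $\nu-3\nu/5-\nu/5=\nu/5$.

The lead over $a$ now rises at speed $\gamma$, while the floor falls at speed $3H$. Stop when they meet. Their common value is
$$\nu'\ge\frac\nu5\cdot\frac{\gamma}{\gamma+3H}\ge\frac{g\nu}{20H}.\qquad∎$$

### A.3 The Unpaid Phase

**Lemma A.3.** *Let $\sigma^0$ be backward dominant, and suppose nothing is paid in rounds $t<L$. For every policy sequence and every $z>0$,*
$$\sum_{t<L}m(\pi_t,\sigma^0)\le K(z+X+1),\qquad\text{where } X=\sum_{t<L}x_t(z).$$

*Proof.* Let $Y_h$ be the part of the left side that comes from layers $h,\dots,H$, with $Y_{H+1}=0$. Take a decision $j$ in layer $h$ and an action $a\ne\sigma^0_j$. By dominance, and by coupling the later layers as in (1),
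$$y_{t,j}(\sigma_j^0)-y_{t,j}(a)\ge gt-2HY_{h+1}\qquad(t<L).$$
So $a$ has deficit at least $z$ once $t\ge(z+2HY_{h+1})/g$. Therefore
$$Y_h\le Y_{h+1}+X+|\mathcal I|\big(1+(z+2HY_{h+1})/g\big).$$
Backward induction on $h$ finishes the proof. ∎

### A.4 Proof of Theorem 4.1

We may take $U=6H$. Start with $\bar y=0$.

- On $[0,1)$, select $\sigma^0$ and pay nothing. At time $1$, the lead over an idle action $a$ at $j$ is $\Delta=Q_j^{\sigma^0}(\sigma^0_j)-Q_j^{\sigma^0}(a)\in[g,H]$.
- On $[1,2)$, pay this action $2\Delta-g$. This is a hold, and at its end all leads equal $g$.
- Apply Lemma A.2 along a path of free moves from $\sigma^0$ to $\sigma$, with no parked decisions.

The plan ends at some time $\tau_1$, with $\sigma$ selected and all leads equal to some $\nu_1>0$. Set $\lambda=1/\tau_1$, and run the plan at scale $L=\lambda T$.

Let $Y=\sum_{t<L}m(\pi_t,\sigma^0)$ and $X=\sum_{t\le T}x_t(z)$. By (1), the discrepancy after the unpaid phase is at most $2HY+O(1)$. Now apply Lemma A.1 to the finitely many remaining pieces in turn. There is $\kappa_1>0$ such that, if $T$ is large and $Y,z,X\le\kappa_1T$, all its hypotheses hold and
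$$e_T\le K(Y+z+X+1)\le L\nu_1-z.\tag{5}$$
In that case $C_T\le KX$ and $m(\pi_T,\sigma)\le x_T(z)$, which gives (3).

Take $z=\kappa T$ with $\kappa\le\kappa_1$. If $X>\kappa T$, then (3) follows from the trivial bound $C_T+m(\pi_T,\sigma)\le NHUT+|\mathcal I|$. If $X\le\kappa T$, it remains to check that $Y\le\kappa_1T$. This follows from (2). When $\sigma^0$ is backward dominant, it follows instead from Lemma A.3, provided $\kappa$ is small enough. ∎

### A.5 Proof of Corollary 4.3

Suppose two play paths $\xi,\xi'$ first differ at a stage where only one agent's action differs, and that this agent strictly prefers $\xi'$. From any profile with path $\xi$ we can reach one with path $\xi'$. First install the continuation of $\xi'$ by drift, and then make one improvement.

Let $\xi$ be the target path, and let $q=\lfloor1/\mu\rfloor+1$. Choose a joint action $\mathbf a$ that differs from the first joint action of $\xi$ exactly in agent $n$'s coordinate. Choose $\mathsf d=\mathbf a^0,\dots,\mathbf a^k=\mathbf a$ with $k\le N$, where consecutive terms differ in exactly one coordinate. Let $\xi^j$ play $\mathbf a^j$ once, then $\mathsf c$ for $jq$ stages, and then $\mathsf d$. This is possible because $H\ge Nq+1$.

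The path $\xi^0$ is that of $\sigma^{\mathsf d}$. Passing from $\xi^j$ to $\xi^{j+1}$ benefits every agent by at least $q\mu-1>0$. Agent $n$ receives at most $Hr^n(\mathsf d)+1+Nq$ on $\xi^k$, and so strictly prefers $\xi$. Apply the first paragraph along $\xi^0,\dots,\xi^k,\xi$. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 5.1

We may assume $\epsilon<1$. If the theorem fails, there are trajectories $(\pi^k_t,u^k_t)$ and times $T_k\to\infty$ with $C^k_{T_k}\to0$ and $P(\pi^k_{T_k})>\epsilon$. We pass to diagonal subsequences without changing notation. In one round a deficit changes by at most $H(1+U)$. In a turn-based game, $Q_i$ depends only on later layers.

**Step 1: The first escape is late.** For fixed $t$, the deficits are bounded uniformly in $k$. By steepness, every state and action then has probability bounded below. Since the cost vanishes, $u_t^k\to0$.

So $\pi_t^k\to\pi_t^\infty$ for each $t$, and the scores converge to the unpaid scores of the sequence $\pi^\infty$. This sequence converges to $\sigma^{\rm BI}$, by backward induction on layers. Indeed, once the later layers converge, $Q_i^{\pi_t^\infty}\to Q_i^{\sigma^{\rm BI}}$. The deficits of all actions other than $\sigma^{\rm BI}_i$ then diverge, and their probabilities vanish.

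Choose $t_0$ such that $P(\pi_t^\infty)<\epsilon$ for all $t\ge t_0$. Let $t_k\le T_k$ be the first $t\ge t_0$ with $P(\pi_t^k)>\epsilon$. Then $t_k\to\infty$.

**Step 2: A limit with an infinite past.** For each $j\ge0$, let
$$\hat\pi_j=\lim_k\pi^k_{t_k-j},\qquad \hat D_{j,i}(a)=\lim_kD^k_{t_k-j,i}(a)\in[0,\infty].$$
Then
$$P(\hat\pi_0)\ge\epsilon,\qquad P(\hat\pi_j)\le\epsilon\quad(j\ge1).\tag{6}$$

Deficits change boundedly, so the nonempty set $F_i=\{a:\hat D_{j,i}(a)<\infty\}$ does not depend on $j$. By the two bounds in Def. 3.1, $F_i$ is exactly the support of $\hat\pi_{j,i}$. Hence the set $\mathcal S^+$ of states reached by $\hat\pi_j$ does not depend on $j$ either.

Fix $j\ge1$. The cost of round $t_k-j$ tends to zero. So all payments in that round tend to zero at the state–action pairs that $\hat\pi_j$ visits. Starting from such a pair, the remaining pairs are visited with vanishing probability, and their payments are at most $U$. Thus payments make no contribution to the limiting $Q$-values of visited pairs.

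For $s_i\in\mathcal S^+$ and $a,b\in F_i$, put $\Delta_j=\hat D_{j,i}(b)-\hat D_{j,i}(a)$. This is the limit of the score of $a$ minus the score of $b$. We obtain
$$\Delta_j-\Delta_{j-1}=Q_i^{\hat\pi_j}(b)-Q_i^{\hat\pi_j}(a).\tag{7}$$

**Step 3: The distant past is the worst profile.** Define $\sigma^-$ from the last layer to the first by
$$\sigma_i^-=\operatorname*{argmin}_{a\in F_i}Q_i^{\sigma^-}(a).$$
The minimizer is unique by genericity. We claim that $\hat\pi_{j,i}\to\sigma_i^-$ as $j\to\infty$, whenever $s_i\in\mathcal S^+$.

Assume the claim for later layers. Actions in $F_i$ lead only to states in $\mathcal S^+$, so $Q_i^{\hat\pi_j}\to Q_i^{\sigma^-}$ on $F_i$. Take $a=\sigma_i^-$ and any other $b\in F_i$. The right side of (7) has a positive limit. Hence $\hat D_{j,i}(b)\ge\Delta_j\to\infty$, and so $\hat\pi_{j,i}(b)\to0$. This proves the claim.

A profile drawn from $\hat\pi_j$ therefore agrees with $\sigma^-$ on $\mathcal S^+$ with probability tending to one. The set $\mathcal S^+$ contains all states reached by $\sigma^-$. Since drift is reversible, such a profile lies in $\mathcal R$ if and only if $\sigma^-$ does. By (6), $\sigma^-\in\mathcal R$.

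**Step 4: There was no escape.** Let $\sigma\in\prod_iF_i$. Change $\sigma^-$ into $\sigma$ one decision at a time, from the first layer to the last. When decision $i$ is changed, the later layers still follow $\sigma^-$. Its current action is therefore the strictly worst one in $F_i$, and the change is an improvement.

So $\prod_iF_i\subseteq\mathcal R$, which gives $P(\hat\pi_0)=0$. This contradicts (6). ∎

### B.2 Proofs of Corollaries 5.2 and 5.3

For Cor. 5.2, Thm. 4.1 gives sufficiency in part 1 and the lower bound in part 2. Conversely, Thm. 5.1 and Markov's inequality give $\mathbb E\,P(\pi_T)\le\epsilon+\mathbb E\,C_T/B$ for $T\ge T_0$. This yields necessity and the upper bound.

For Cor. 5.3, draw an arc from $\xi$ to $\xi'$ when $\xi'$ beats $\xi$. A free move either preserves the outcome or follows an arc. Every arc can be realized by drift followed by one improvement, as in Appx. A.5. So the outcomes of $\mathcal R$ are the leaves reachable from the backward induction leaf.

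From any profile, improvements made from the last layer to the first lead to $\sigma^{\rm BI}$. Its leaf is thus reachable from every leaf. The leaves reachable from it form the unique terminal strong component of the tournament, which is the top cycle. ∎

## C Missing Proofs in Section 6

### C.1 Proof of Theorem 6.2

We construct a *cycle*. This is a plan that starts at $\sigma$ with all leads equal to $1$, and ends at $\sigma$ with all leads equal to a number $\Gamma\ge2$. It has two pieces for each move of the closed walk, one piece for each fragile decision, and one final piece. Let $q$ be the total number of pieces, and set
$$\Gamma=2K_0^{\,q},\qquad\Theta=\frac{\Gamma|\mathcal I|}{g\delta},\qquad\Lambda=\Gamma+H\Theta.$$
Note that $\Gamma$ does not depend on $\delta$.

**The tour.** Park the fragile decisions, and follow the walk using Lemma A.2. For each fragile decision $i$, insert one additional hold at a profile $\sigma'$ where $i$ is shielded. If the current floor is $\nu$, this hold lasts for time $\nu/(6H)$. Idle actions at unparked decisions are paid as in (4), with $\tilde r=r$, so the floor falls to $\nu/2$.

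During this hold, the owner $n$ of $i$ also receives a payment $v$, defined by potential shaping (Ng et al., 1999). Let $W=6H\Lambda/\nu$. Let $\Phi(s)$ be $W$ times the largest probability with which agent $n$ can reach $s_i$ from $s$ when the others follow $\sigma'$. Set
$$v(s_i,a)=W\,\mathbb I[a=\sigma_i],\qquad v(s,a)=\Phi(s)-\mathbb E\big[\Phi(s_{\rm next})\mid s,a,\sigma'^{-n}\big]\quad(s\ne s_i),$$
where $a$ is agent $n$'s action and $\Phi=0$ after the last layer.

Bellman's equation gives $0\le v\le W$. It also shows that $v$ vanishes where agent $n$ has only one action, and where $\Phi(s)=0$. Since $i$ is shielded, $\sigma'$ reaches no state with $\Phi(s)>0$. So these payments are allowed in a hold.

The walk never changes $i$, so $\sigma'_i=\sigma_i$. By backward induction, agent $n$'s value of $v$ under $\sigma'$ is $\Phi$. At each of its decisions $j\ne i$, we thus have $Q_j^{\sigma'}(a\mid v)=\Phi(s_j)$ for every action $a$. Consequently, $v$ adds exactly $W\nu/(6H)=\Lambda$ to each lead at $i$ and changes no other lead.

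The floor falls at speed $3H$ from $1$ and stays positive. So the tour lasts less than $1/(3H)$. Apart from the added $\Lambda$, leads at fragile decisions change at speed at most $3H$. At the end of the tour they lie in $[\Lambda,\Lambda+2]$, and all other leads lie in $(0,1]$.

**The stay.** Hold $\sigma$ for time $\Theta$. Consider an idle action $a$ at $j$, with lead $\ell$ at the start of the stay and $\Delta=Q_j^\sigma(\sigma_j)-Q_j^\sigma(a)$. Pay it
$$\Delta+(\ell-\Gamma)/\Theta.$$
At a fragile decision this is nonnegative, since $\Delta\ge-H$ and $\ell\ge\Lambda$. At any other decision it is nonnegative, since $\Delta\ge g\ge\Gamma/\Theta$. It is at most $3H$ in both cases. By (P), every lead moves linearly to $\Gamma$.

The floors in the tour do not depend on $\delta$. So all payments in the cycle are at most $6H+O(\Lambda)=O(1/\delta)$.

**The schedule.** Begin with the plan of Appx. A.4, which ends with all leads equal to $\nu_1$. Multiplying the times and scores of a plan by a common factor preserves its payments. So we can append copies of the cycle, rescaled by $\nu_1\Gamma^k$ for $k=0,1,\dots$. Run the resulting plan at scale $L$. Cycle $k$ is then the original cycle at scale $L_k=\nu_1\Gamma^kL$.

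Let $E_k$ be the discrepancy at the start of cycle $k$. For the initial plan, apply Lemma A.3 and (5) with $z$ an arbitrarily small multiple of $L$. They show that $E_0=o(L)$ and that its cost tends to zero.

In cycle $k$, use the threshold $z_k=\kappa L_k$, where $\kappa$ is chosen below. The sum $X_k$ of $x_t(z_k)$ over this cycle is at most $KL_k\,\omega(\kappa L_k)$. So for large $L$ we have $X_k+1\le\kappa L_k$ for all $k$.

Apply Lemma A.1 to the $q$ pieces of the cycle. There is $\kappa_1>0$, independent of $k$ and $\kappa$, such that $E_k+z_k+X_k+1\le\kappa_1L_k$ implies its hypotheses for every piece, and
$$E_{k+1}\le K_0^{\,q}E_k+K(z_k+X_k+1).$$
Since $\Gamma=2K_0^{\,q}$, this gives
$$\frac{E_{k+1}}{L_{k+1}}\le\frac12\cdot\frac{E_k}{L_k}+2K\kappa.$$
Choose $\kappa$ with $2\kappa\le\kappa_1/2$ and $2K\kappa\le\kappa_1/4$. By induction, $E_k\le\kappa_1L_k/2$ for all $k$ once $L$ is large. Hence Lemma A.1 applies throughout.

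The cycles cost at most $K\sum_kX_k$. Since $\omega$ is nonincreasing and $\Gamma\ge2$,
$$\sum_kX_k\le K\sum_kL_k\,\omega(\kappa L_k)\le\frac{2K}{\kappa}\int_{\kappa L_0/2}^\infty\omega\ \longrightarrow\ 0\qquad(L\to\infty).$$
This proves part 1.

For part 2, the sum of $m(\pi_t,\sigma)$ over all stays is at most $\sum_kX_k<\infty$. At any round in cycle $k\ge1$, the tours so far have used at most $L_k+k+1$ rounds. At least $\Theta L_k/\Gamma$ rounds have elapsed. Since $m\le|\mathcal I|$, the limit superior is at most $|\mathcal I|\Gamma/\Theta\le\delta$. ∎

### C.2 Proof of Corollary 6.3

**Part 1.** We have $H\mu>H_0$ and $\mu\le1$. So Cor. 4.3 and drift give $\sigma\in\mathcal R(\sigma^{\mathsf d})$.

Write $\mathsf c^{(h)}$ for $h$ repetitions of $\mathsf c$. After a history not of this form, future play is $\mathsf d$ whatever happens, so no decision there is fragile. First-stage decisions are not fragile either, because $(H-1)\mu>1$. Thus all fragile decisions occur at histories $\mathsf c^{(h)}$ with $h\ge1$.

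At least two agents have $\mathsf c^n\ne\mathsf d^n$. Otherwise a single agent would gain by leaving its dominant action. For such an agent $n$, let $\mathbf a=(\mathsf d^n,\mathsf c^{-n})$, and consider the following walk.

1. By drift, install $\mathsf c$ after the histories $\mathbf a\,\mathsf c^{(h)}$ for $0\le h\le H-2$.
2. Agent $n$ switches to $\mathsf d^n$ in the first stage. This is an improvement, since both continuations are cooperative. All fragile decisions of the other agents are now shielded.
3. Undo step 1, starting from the longest history and changing one agent at a time. Each change is an improvement, since later play is $\mathsf d$ whatever happens.
4. Agent $n$ returns to $\mathsf c^n$ in the first stage. This is an improvement, since $(H-1)\mu>1$.

The walk returns to $\sigma$ and changes no fragile decision. Performing it for two different agents shields every fragile decision.

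**Part 2.** Fix an agent $n$ with $\mathsf c^n\ne\mathsf d^n$, and let $i=(n,\mathsf c^{(H-1)})$ be its last decision on the cooperative path. Let $\bar u_t\le U$ be its expected payment for playing $\mathsf c^n$ there. In round $t$, the difference $y_i(\mathsf d^n)-y_i(\mathsf c^n)$ grows by at least $g-\bar u_t$.

Call a round *good* if full cooperation has probability at least $1/2$. A good round costs at least $\bar u_t/2$. Moreover, in a good round the deficit of $\mathsf c^n$ is at most $z_0$, where $z_0$ is any number with $\omega(z_0)<1/2$.

Let $b_T$ count the rounds before $T$ that are not good. If round $T$ is good, then
$$gT\le z_0+2C_T+Ub_T.$$
For general $T$, apply this to the last good round and use $g\le1\le U$. The inequality then holds up to an additive $1$, and it is trivial if there is no good round. So $C_T=o(T)$ implies $b_T\ge(g/U-o(1))T$.

**Part 3.** Let the same agent deviate to the fixed policy that follows $\sigma$ but plays $\mathsf d^n$ at $i$. In round $t$, this raises its return from $r$ by at least $g-2H\,m(\pi_t,\sigma)$. Payments are nonnegative, so the deviation forfeits at most the cost of that round. Its regret is therefore at least $(g-2H\delta-o(1))T-C_T$. Since the regret is at most $o(T)$, the claim follows. ∎
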